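# The Limits of Spectral Geometry in Transfer Learning: Sharp Minimax Bounds for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning between two fixed-design generalized linear models. For Gaussian responses, Zhang, Blanchet, Ghosh and Squillante (2022) expressed the minimax risk through the generalized eigenvalues of the two Gram matrices. For other responses their bounds differ by the spectral gap and by curvature ratios, and they left a tight analysis open. We show that the Gaussian formula does not extend: two source designs with the same Gram matrix can have minimax risks that differ by a factor of the order of the dimension $d$. For targets with a bounded curvature ratio, we determine up to constants the largest minimax risk compatible with given Gram matrices. The result covers every spectrum, every source-target distance and every source curvature ratio $\kappa$. The Gaussian formula holds for all designs exactly when $\kappa-1=O(\sqrt{\log d/d})$. Large values of $\kappa$ carry no further cost, because a new convex M-estimator needs no upper curvature bound at all.

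## 1 INTRODUCTION

A source dataset is rarely equally informative about all directions of a target parameter. In Gaussian linear regression, Zhang et al. (2022) showed that this unevenness is captured by the generalized eigenvalues of the source and target Gram matrices, with each eigenvalue contributing one term to the minimax risk. They also considered generalized linear models (GLMs) whose log-partition functions have second derivatives bounded above and below. In that setting their lower bound uses only the largest eigenvalue and their upper bound only the smallest. The two bounds also differ by the square of the ratio of the curvature bounds.

The Fisher information of such a GLM is everywhere comparable to that of a Gaussian model. One would therefore expect a finer analysis to recover the Gaussian formula. We show that no analysis can do so, and we find the formula that replaces it. Our contributions are as follows.

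(*i*) We prove a finite-sample upper bound that involves the whole spectrum. It is the Gaussian formula with one extra term, whose coefficient is of order $(\kappa-1)^2/\log(1/(\kappa-1))$ as the source curvature ratio $\kappa$ tends to one and stays bounded as $\kappa\to\infty$.

(*ii*) For every pair of Gram matrices, we construct a source design on which no estimator improves this bound by more than a constant, provided that the target curvature ratio is bounded.

(*iii*) We show that the two domains behave differently. The source curvature ratio may be infinite in our upper bound, whereas its linear dependence on the target ratio is necessary up to a squared logarithm.

One ingredient is of independent interest. In any canonical GLM with unit dispersion and curvature at least $L$, a convex M-estimator estimates the linear predictor with squared error $O(d/L)$ on every design. The usual likelihood analysis gives $O(dC/L^2)$, where $C$ is an upper curvature bound.

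The work closest to ours, after Zhang et al. (2022), concerns trace formulas. Lee and Courtade (2020) prove a GLM lower bound in terms of the trace of the inverse Gram matrix and conclude that Gaussian models are the most favorable GLMs. We identify the least favorable ones. Ge et al. (2023) show that maximum likelihood attains a trace formula under well-specified covariate shift, once the sample size exceeds a polynomial in the dimension and other model parameters. Our results impose no sample-size condition, and show that the trace formula can fail without one. Baraud and Chen (2024) treat exponential-family regression without curvature assumptions, but under a Hellinger-type loss and with logarithmic factors.

Other minimax results in transfer learning address different structures. Kalan et al. (2020) give lower bounds for linear models and shallow networks. Bastani (2021) and Tian and Feng (2023) treat sparse models, including GLMs. Chakraborty and Maity (2026) study the oracle rate and the cost of adaptation with several biased sources.

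Our lower bound rests on two mixtures of discrete Gaussian laws that coincide although their mixing distributions have different means. We rotate the source design so that its well-measured directions act as nuisance parameters that hide its poorly measured directions. This is an incidental parameter effect in the spirit of Neyman and Scott (1948). The link between identifiability of discrete mixtures and the moment problem is classical (Sapatinas, 1995). Our upper bound uses a score assembled from clipped linear scores and, near the Gaussian case, a bias correction by a deconvolution kernel of the type introduced by Stefanski and Carroll (1990).

Section 2 presents the framework and the matching bounds. Section 3 treats the curvature of the target. The supplement contains complete proofs.

## 2 GENERALIZED LINEAR MODELS

### 2.1 Mathematical Framework

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. For $\kappa\in[1,\infty]$, let $\mathcal F(\kappa)$ be the class of exponential families
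$$P_\eta(dy)=e^{\eta y-\Psi(\eta)}\mu(dy),\qquad \eta\in\mathbb R,$$
with $\Psi$ finite and $1\le\Psi''\le\kappa$ on $\mathbb R$. Given known families $P\in\mathcal F(\kappa_S)$ and $Q\in\mathcal F(\kappa_T)$, we observe independent responses
$$y_i\sim P_{\langle x_i,\theta_S\rangle/\sigma_S}\quad(i\le n_S),\qquad v_i\sim Q_{\langle w_i,\theta_T\rangle/\sigma_T}\quad(i\le n_T).$$
This is the single-source GLM of Zhang et al. (2022) with rescaled responses. A family with dispersion $a$ and curvature in $[L_S,C_S]$ corresponds to $\sigma_S^2=a/L_S$ and $\kappa_S=C_S/L_S$, and likewise for the target.

Let $\mathbf X$ and $\mathbf W$ have rows $x_i^\top$ and $w_i^\top$. For a known $U\ge0$, the minimax risk is
$$R=\inf_{\widehat\theta}\ \sup_{\|\mathbf W(\theta_S-\theta_T)\|\le U}\mathbb E\|\mathbf W(\widehat\theta-\theta_T)\|^2 .$$

**Assumption 2.1.** *Both Gram matrices are positive definite, and $\kappa_S>1$.*

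Choose a generalized eigenbasis $E$ such that
$$E^\top\mathbf W^\top\mathbf WE=I,\qquad E^\top\mathbf X^\top\mathbf XE=\sigma_S^2\,\mathrm{diag}(s_1^{-1},\dots,s_d^{-1}),\qquad s_1\ge\dots\ge s_d .$$
Thus the $s_i$ are the numbers $\sigma_S^2/\lambda$, where $\lambda$ runs over the generalized eigenvalues. Put $s_{d+1}=0$. In the coordinates $\theta=E\beta$, the loss is $\|\widehat\beta-\beta_T\|^2$ and the constraint is $\|\beta_S-\beta_T\|\le U$. The vector of source natural parameters is
$$\eta=\mathbf Z\,\mathrm{diag}(s_i^{-1/2})\,\beta_S,\qquad \mathbf Z^\top\mathbf Z=I. \tag{1}$$
Every matrix $\mathbf Z$ with orthonormal columns arises from a design with the given Gram matrix.

Our bounds are expressed through
$$\Phi(\delta)=\min\Big\{d\sigma_T^2,\ \ U^2+\min_{0\le k\le d}\Big(k\sigma_T^2+\sum_{i>k}s_i+\delta\,d\,s_{k+1}\Big)\Big\}$$
and
$$\delta(\kappa)=\frac{\varepsilon^2}{\log(e/\varepsilon)},\qquad \varepsilon=\min\{1,\kappa-1\}.$$

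#### 2.1.1 Derivation of the Upper Bound

We begin with a single domain.

**Proposition 2.1.** *Let $\mathbf Z\in\mathbb R^{n\times d}$ have orthonormal columns, and let $y_i\sim P_{(\mathbf Zu)_i}$ be independent.*

1. *If $P\in\mathcal F(\infty)$, a convex M-estimator satisfies $\mathbb E\|\widehat u-u\|^2\le Cd$ for all $u\in\mathbb R^d$.*
2. *If $P\in\mathcal F(\kappa)$ with $\kappa>1$, there is an estimator whose error splits, for each $u$, as $\widehat u-u=\xi+r$, where*
$$\sup_{\|a\|=1}\mathbb E\langle a,\xi\rangle^2\le C,\qquad \mathbb E\|r\|^2\le C\,\delta(\kappa)\,d .$$

The term $\xi$ has bounded second moment in every direction, like Gaussian noise. The term $r$ may be concentrated in a single direction.

**Theorem 2.1.** *Under Assumption 2.1, all designs and families satisfy*
$$R\le C\,\kappa_T\,\Phi(\delta(\kappa_S)).$$
*Moreover, $R\le C\min\{d\sigma_T^2,\ U^2+ds_1\}$, even if $\kappa_S=\kappa_T=\infty$.*

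*Sketch of Proof*: Estimate the last $d-k$ coordinates from the source using Proposition 2.1. Hold them fixed and fit the first $k$ coordinates by target likelihood. The source errors $\xi$ and $r$ cost $\sum_{i>k}s_i$ and $\delta(\kappa_S)ds_{k+1}$, respectively. □

#### 2.1.2 Derivation of the Lower Bound

**Theorem 2.2.** *For each $\kappa_S>1$ there is a family $P\in\mathcal F(\kappa_S)$ with the following property. Fix any $d$, $U$, $\sigma_S$ and $\sigma_T$, any target design of full column rank, any $Q\in\mathcal F(\kappa_T)$ with $\kappa_T<\infty$, and any positive definite matrix $\mathbf G$. Then some $d\times d$ source design with $\mathbf X^\top\mathbf X=\mathbf G$ has*
$$R\ge c\,\kappa_T^{-1}\,\Phi(\delta(\kappa_S)).$$

*Sketch of Proof*: For a discrete Gaussian family we find a random natural parameter $H$, with $(\mathbb EH)^2\ge c\,\delta(\kappa_S)$, such that $H$ and $-H$ induce the same law of the response. A block of $m$ source observations then carries no information about a shift of size $\sqrt m\,\mathbb EH$ along the diagonal of the block. We align these diagonals with poorly measured eigenvectors, and choose the block sizes so that the target cannot detect the shifts either. □

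Consequently, for $\kappa_T\le2$, the largest minimax risk compatible with given Gram matrices obeys
$$\sup_{P,\,Q,\,\mathbf X}R\ \asymp\ \Phi(\delta(\kappa_S)),$$
with constants that are universal over all spectra, all $U$ and all $\kappa_S\in(1,\infty]$.

**Remark 2.1.** The effect does not require $n_S=d$. For every even $p$, Theorem 2.2 holds with a design that has $n_S=pd$ rows, each of leverage $1/p$. The constant $c$ then depends on $p$ and $\kappa_S$.

### 2.2 Comparison with Earlier Bounds

The Gaussian rate of Zhang et al. (2022) is the maximum, over probability vectors $\alpha$, of
$$\sum_i\big(\sigma_T^{-2}+(\alpha_iU^2+s_i)^{-1}\big)^{-1}.$$
Each summand is within a factor of two of $\min\{\sigma_T^2,\alpha_iU^2+s_i\}$, so this rate lies between $\Phi(0)/2$ and $\Phi(0)$. Their single-source GLM lower and upper bounds have the orders
$$\min\{d\sigma_T^2/\kappa_T,\ U^2+ds_d/\kappa_S\}\qquad\text{and}\qquad\min\{\kappa_Td\sigma_T^2,\ U^2+\kappa_Sds_1\}.$$
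None of these three expressions is the worst-case rate. For example, take $\sigma_T=1$, $U=0$, $\kappa_S=\kappa_T=2$ and $s_i=i^{-2}$. The orders are as follows.

| Earlier GLM lower bound | Gaussian rate | Worst-case GLM rate | Earlier GLM upper bound |
|:-:|:-:|:-:|:-:|
| $1/d$ | $1$ | $d^{1/3}$ | $d$ |

**Corollary 2.1.** *Let $\kappa_T\le2$.*

1. *The supremum of $R/\Phi(0)$ over all $d$-dimensional problems is of order $1+\delta(\kappa_S)d$. It stays bounded as $d\to\infty$ if and only if $\kappa_S-1=O(\sqrt{\log d/d})$.*
2. *There are two problems that differ only in their source designs, have the same Gram matrices, and have minimax risks in a ratio of at least $c(1+\delta(\kappa_S)d)$.*

## 3 CURVATURE OF THE TARGET MODEL

Proposition 2.1 removes the upper curvature bound within one domain, which suggests that the factor $\kappa_T$ in Theorem 2.1 might also be removable. The next result rules this out.

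**Theorem 3.1.** *For every sufficiently large $\kappa_T$ there is a problem with a Gaussian source and $Q\in\mathcal F(\kappa_T)$ such that*
$$R\ge c\,\frac{\kappa_T}{\log^2\kappa_T}\,\Phi(1).$$

*Sketch of Proof*: Apply the mixture identity behind Theorem 2.2 to the target, now on a coarse lattice. The variance of $H$ is then far smaller than its squared mean. A small budget $U$ therefore hides a large shift in the one direction that the source measures poorly. □

The best multiplier in Theorem 2.1 thus lies between $c\kappa_T/\log^2\kappa_T$ and $C\kappa_T$. We do not determine the dependence on large $\kappa_T$ for each individual spectrum, and we do not treat multiple sources.

## References

Baraud, Y. and Chen, J. (2024). Robust estimation of a regression function in exponential families. *J. Statist. Plann. Inference*.

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science*.

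Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Ge, J., Tang, S., Fan, J., Ma, C. and Jin, C. (2023). Maximum likelihood estimation is all you need for well-specified covariate shift. arXiv:2311.15961.

Kalan, S. M. M., Fabian, Z., Avestimehr, A. S. and Soltanolkotabi, M. (2020). Minimax lower bounds for transfer learning with linear and one-hidden layer neural networks. arXiv:2006.10581.

Lee, K.-Y. and Courtade, T. A. (2020). Linear models are most favorable among generalized linear models. arXiv:2006.05492.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

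Sapatinas, T. (1995). Identifiability of mixtures of power-series distributions and related characterizations. *Ann. Inst. Statist. Math.* 47, 447–459.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.*

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, X., Blanchet, J., Ghosh, S. and Squillante, M. S. (2022). A class of geometric structures in transfer learning: Minimax bounds and optimality. *AISTATS*; arXiv:2202.11685.

---

# Supplementary Material

## A Proofs and Related Results

### A.1 Proof of Proposition 2.1, Part 1

**Lemma A.1.** *For every $P\in\mathcal F(\infty)$ there is a function $\psi(y,\eta)$ such that $\eta\mapsto\psi(y,\eta)+\eta$ is finite and nonincreasing for $\mu$-almost every $y$, and*
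$$\mathbb E_\eta\psi(Y,\eta)=0,\qquad\mathbb E_\eta\psi(Y,\eta)^2\le C\qquad\text{for all }\eta .$$

*Proof.* Write $V=\Psi''$ and $D(\eta,b)=\Psi(\eta)-\Psi(b)-\Psi'(b)(\eta-b)$. The laws $P_\eta$ increase stochastically in $\eta$. Their common support is unbounded in both directions because $\Psi'$ is.

*Step 1: a score for one interval.* Let $I=(a,b)$ be a possibly unbounded interval on which $V\le A$. Define
$$\psi_I(y,\eta)=\begin{cases}\max\{y,\tau_\eta\}-\Psi'(a),&\eta<a,\\ y-\Psi'(\eta),&a\le\eta\le b,\\ \min\{y,\tau_\eta\}-\Psi'(b),&\eta>b,\end{cases}$$
where $\tau_\eta$ is chosen so that $\mathbb E_\eta\psi_I(Y,\eta)=0$.

For $\eta>b$, the map $\tau\mapsto\mathbb E_\eta\min\{Y,\tau\}$ increases strictly and continuously from $-\infty$ to $\Psi'(\eta)>\Psi'(b)$. Hence $\tau_\eta$ exists and is unique, and stochastic monotonicity makes it nonincreasing in $\eta$. The same holds on $(-\infty,a)$. It follows that $\psi_I(y,\cdot)$ is nonincreasing on $\mathbb R$, with derivative $-V$ on $I$.

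We claim that
$$\mathbb E_\eta\psi_I(Y,\eta)^2\le8Ae^{-D(\eta,b)}\qquad(\eta\ge b), \tag{2}$$
and symmetrically for $\eta\le a$. The case $\eta=b$ is clear. For $\eta>b$, translate $y$ so that $\Psi'(b)=0$, and put $t=\eta-b$, $D=D(\eta,b)$ and $\tau=\tau_\eta$.

Couple $Y'\sim P_b$ and $Y\sim P_\eta$ so that $Y'\le Y$. Then $|\min\{Y,\tau\}-\tau|\le|Y'-\tau|$. Both $\min\{Y,\tau\}$ and $Y'$ have mean zero, so $\mathbb E\min\{Y,\tau\}^2\le\mathbb EY'^2\le A$. This proves (2) when $D\le2$.

Suppose $D>2$. Since $dP_\eta/dP_b=e^{ty-D}$, we have $\mathbb P(Y\le z)\le e^{tz-D}$ for all $z$, and
$$\mathbb EY_-\le e^{-D}/t,\qquad \mathbb EY_-^2\le Ae^{-D},\qquad\mathbb P(Y>1/t)\ge1/2 .$$
The centering gives $\tau\ge0$ and
$$\mathbb EY_-=\mathbb E\min\{Y_+,\tau\}\ge\tfrac12\min\{\tau,1/t\}.$$
Because $\mathbb EY_-<1/(2t)$, this forces $\tau\le2\,\mathbb EY_-$. Therefore $\mathbb E\min\{Y,\tau\}^2\le\mathbb EY_-^2+\tau^2\le5Ae^{-D}$, which proves (2).

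*Step 2: summing over one curvature level.* For $j\ge1$, let $\mathcal I_j$ consist of those components $I$ of $\{V<4^j\}$ that contain a point $z_I$ with $V(z_I)\le4^{j-1}$. The function
$$\log V(\eta)+2\Psi(\eta)=\log\Big(\tfrac12\iint(y-y')^2e^{\eta(y+y')}\mu(dy)\,\mu(dy')\Big)$$
is convex by Hölder's inequality. For distinct $I,I'\in\mathcal I_j$, some point $z=(1-\alpha)z_I+\alpha z_{I'}$ with $\alpha\in(0,1)$ has $V(z)\ge4^j$. Hence
$$\log2\le(1-\alpha)\Psi(z_I)+\alpha\Psi(z_{I'})-\Psi(z)=\alpha D(z_{I'},z_I)-D(z,z_I)\le D(z_{I'},z_I).$$

Also $D(z_3,z_1)\ge D(z_3,z_2)+D(z_2,z_1)$ whenever $z_2$ lies between $z_1$ and $z_3$. So bounded intervals contain finitely many of the points $z_I$. Moreover, if $\eta\notin I$ and exactly $l$ members of $\mathcal I_j$ lie between $I$ and $\eta$, the divergence in (2) is at least $(l-1)\log2$. For each $l$ there is at most one such $I$ on each side of $\eta$, and at most one member of $\mathcal I_j$ contains $\eta$. Thus
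$$\sum_{I\in\mathcal I_j}\|\psi_I(\cdot,\eta)\|_{L^2(P_\eta)}\le2^j\Big(1+2\sqrt8\sum_{l\ge0}2^{-(l-1)/2}\Big)\le C\,2^j. \tag{3}$$

*Step 3: summing over levels.* Set
$$\psi=\sum_{j\ge1}4^{2-j}\sum_{I\in\mathcal I_j}\psi_I .$$
By (3), the series converges absolutely in each $L^2(P_\eta)$, with mean zero and norm at most $C$. For $\mu$-almost every $y$ it converges absolutely at all integers $\eta$. It then converges absolutely at all real $\eta$, because each term is monotone.

Since $V\ge1$, each $\eta$ satisfies $4^{j-2}<V(\eta)\le4^{j-1}$ for some $j\ge1$. It then lies in a member of $\mathcal I_j$, and $4^{2-j}V(\eta)\ge1$. For $\eta<\eta'$ we conclude that
$$\psi(y,\eta)-\psi(y,\eta')\ge\sum_j4^{2-j}\sum_{I\in\mathcal I_j}\int_{I\cap[\eta,\eta']}V\ \ge\ \eta'-\eta.\qquad\square$$

Now let $\widehat u$ minimize
$$u'\mapsto-\sum_i\int_0^{(\mathbf Zu')_i}\psi(y_i,t)\,dt .$$
This function is almost surely $1$-strongly convex. With $z_i^\top$ the rows of $\mathbf Z$, it has the subgradient $-\sum_iz_i\psi(y_i,(\mathbf Zu)_i)$ at the true $u$. Strong convexity bounds $\|\widehat u-u\|$ by the norm of this subgradient. Its summands are independent and centered, so
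$$\mathbb E\|\widehat u-u\|^2\le C\sum_i\|z_i\|^2=Cd.\qquad\square$$

### A.2 Proof of Proposition 2.1, Part 2

If $\varepsilon>e^{-100}$, then $\delta(\kappa)\ge c$, and Part 1 applies with $\xi=0$. Assume from now on that $\varepsilon\le e^{-100}$, and put $\Omega=\frac1{10}\sqrt{\log(1/\varepsilon)}\ge1$.

**Lemma A.2.** *There is a real Schwartz function $K$ with $\int K=1$ and $\|K\|_1+\|K'\|_1\le C\varepsilon^{-1/2}$ such that*
$$\int|t|\,|\mathbb EK(t+\zeta)|\,dt\le C/\Omega$$
*for every random variable $\zeta$ satisfying*
$$x^2/2\le\log\mathbb Ee^{x\zeta}\le(1+\varepsilon)x^2/2\qquad(x\in\mathbb R). \tag{4}$$

*Proof.* Fix a smooth, real, even function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Define $K$ through its Fourier transform, $\widehat K(\omega)=\chi(\omega/\Omega)e^{\omega^2/2}$. Cauchy–Schwarz and Plancherel give
$$\|f\|_1\le C\big(\|\widehat f\|_2+\|\widehat f\,'\|_2\big). \tag{5}$$
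Hence $\|K\|_1+\|K'\|_1\le C\Omega^3e^{\Omega^2/2}\le C\varepsilon^{-1/2}$.

Consider the entire function $F(z)=e^{-z^2/2}\,\mathbb Ee^{z\zeta}-1$. By (4), it satisfies $|F|\le2e^{8\Omega^2}=2\varepsilon^{-0.08}$ on the disc $|z|\le4\Omega$. On the real diameter of this disc, $|F|\le e^{8\varepsilon\Omega^2}-1\le\varepsilon^{1/2}$.

The two-constants theorem (Ransford, 1995, Section 4.3) bounds $\log|F|$ in each half-disc by the average of the logarithms of these two bounds, weighted by harmonic measure. At points with $|z|\le2\Omega$, the diameter has harmonic measure at least $1-\frac2\pi\arctan\frac43>0.4$. So $|F|\le2\varepsilon^{0.12}$ for $|z|\le2\Omega$. Cauchy's estimates then give $|F|+|F'|+|F''|\le C\varepsilon^{0.12}$ for $|z|\le\Omega$.

We can write $\mathbb EK(t+\zeta)=K_0(t)+K_1(t)$, where $\widehat K_0(\omega)=\chi(\omega/\Omega)$ and $\widehat K_1(\omega)=\chi(\omega/\Omega)F(i\omega)$. Scaling gives $\int|tK_0|\le C/\Omega$. Applying (5) to $tK_1$ gives $\int|tK_1|\le C\Omega^{1/2}\varepsilon^{0.12}\le C/\Omega$. □

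*Notation.* Write $\Psi'(x)=x+\varepsilon g(x)$, so that $0\le g'\le1$. Scalar functions act coordinatewise on vectors. Put $\eta=\mathbf Zu$, $e=y-\Psi'(\eta)$, $\Pi=\mathbf Z\mathbf Z^\top$ and $\rho_i=\|z_i\|$, discarding zero rows. Then
$$\sum_j\Pi_{ij}^2=\rho_i^2\le1,\qquad\sum_i\rho_i^2=d .$$
Each $e_j$ satisfies (4), and therefore so does each $\zeta_i=(\Pi e)_i/\rho_i$. In particular, $\mathbb Ee_j^4\le C$.

*The estimator.* The maximum likelihood estimator $\widetilde u$ solves
$$\widetilde u-u+\varepsilon\,\mathbf Z^\top\big(g(\mathbf Z\widetilde u)-g(\eta)\big)=\mathbf Z^\top e .$$
Taking the inner product with $\widetilde u-u$ gives $\|\widetilde u-u\|\le\|\mathbf Z^\top e\|$. Substituting this back gives
$$\|\mathbf Z\widetilde u-\eta-\Pi e\|\le\varepsilon\|\mathbf Z^\top e\|. \tag{6}$$
Let $g_i(x)=\int g(x-\rho_it)K(t)\,dt$. By Lemma A.2, $|g_i'|\le\Lambda$ and $|g_i''|\le\Lambda/\rho_i$, where $\Lambda=C\varepsilon^{-1/2}$. Define
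$$\widehat u=\mathbf Z^\top(y-\varepsilon\widetilde N),\qquad\widetilde N_i=g_i\big((\mathbf Z\widetilde u)_i\big).$$
With $N_i=g_i(\eta_i+(\Pi e)_i)$, we have $\widehat u-u=\xi+r$ for
$$\xi=\mathbf Z^\top e-\varepsilon\mathbf Z^\top(N-\mathbb EN),\qquad r=\varepsilon\mathbf Z^\top(g(\eta)-\mathbb EN)+\varepsilon\mathbf Z^\top(N-\widetilde N).$$

*The term $r$.* We have $\mathbb EN_i=\int g(\eta_i-\rho_it)\,\mathbb EK(t+\zeta_i)\,dt$. Since $g$ is $1$-Lipschitz, Lemma A.2 yields $|\mathbb EN_i-g(\eta_i)|\le C\rho_i/\Omega$. Together with (6) and $\mathbb E\|\mathbf Z^\top e\|^2\le2d$, this gives
$$\mathbb E\|r\|^2\le C\varepsilon^2d/\Omega^2+C\varepsilon^4\Lambda^2d\le C\,\delta(\kappa)\,d .$$

*The term $\xi$.* Fix a unit vector $a$. Put $b=\mathbf Za$ and $f(e)=\sum_ib_iN_i$. Then $\|\nabla f\|\le\Lambda$ and $|\partial_j^2f|\le\Lambda h_j$, where $h_j=\sum_i|b_i|\Pi_{ij}^2/\rho_i$. By Cauchy–Schwarz,
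$$\sum_jh_j^2\le\sum_j\Big(\sum_i\frac{b_i^2\Pi_{ij}^2}{\rho_i^2}\Big)\Big(\sum_i\Pi_{ij}^2\Big)\le\sum_ib_i^2=1 .$$
Let $e^{(j)}$ be $e$ with its $j$-th coordinate set to zero. Taylor's theorem gives
$$|f(e)-f(e^{(j)})|\le|e_j|\,|\partial_jf(e^{(j)})|+\Lambda h_je_j^2,\qquad|\partial_jf(e^{(j)})|\le|\partial_jf(e)|+\Lambda h_j|e_j| .$$
The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}f\le\sum_j\mathbb E(f(e)-f(e^{(j)}))^2$. Since $e_j$ and $e^{(j)}$ are independent,
$$\operatorname{Var}f\le C\Big(\mathbb E\|\nabla f\|^2+\Lambda^2\sum_jh_j^2\Big)\le C\Lambda^2 .$$
Hence $\mathbb E\langle a,\xi\rangle^2\le4+C\varepsilon^2\Lambda^2\le C$. □

### A.3 Proof of Theorem 2.1

Write $\delta=\delta(\kappa_S)$. Apply Proposition 2.1 to (1) with $u_i=s_i^{-1/2}\beta_{S,i}$, and set $\widehat\beta_{S,i}=s_i^{1/2}\widehat u_i$. For $k<d$,
$$\mathbb E\sum_{i>k}(\widehat\beta_{S,i}-\beta_{T,i})^2\le C\Big(U^2+\sum_{i>k}s_i+\delta ds_{k+1}\Big). \tag{7}$$

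Let $\mathcal L(\beta)$ be $\sigma_T^2$ times the negative target log-likelihood. Its Hessian lies between $I$ and $\kappa_TI$. The vector $\nabla\mathcal L(\beta_T)$ is centered, with covariance at most $\kappa_T\sigma_T^2I$. Denote its first $k$ coordinates by $\nabla_k$.

Let $\widehat\beta$ minimize $\mathcal L$ over the affine space $\{\beta:\beta_i=\widehat\beta_{S,i}\text{ for }i>k\}$. Let $\bar\beta$ be the projection of $\beta_T$ onto this space. From $\mathcal L(\widehat\beta)\le\mathcal L(\bar\beta)$ and Taylor expansion at $\beta_T$,
$$\tfrac12\|\widehat\beta-\beta_T\|^2\le\tfrac{\kappa_T}2\|\bar\beta-\beta_T\|^2+\|\nabla_k\|\,\|\widehat\beta-\bar\beta\| .$$
Since $\|\widehat\beta-\bar\beta\|\le\|\widehat\beta-\beta_T\|$, we obtain
$$\mathbb E\|\widehat\beta-\beta_T\|^2\le2\kappa_T\,\mathbb E\|\bar\beta-\beta_T\|^2+4\kappa_Tk\sigma_T^2 .$$
The expectation on the right is bounded by (7) for $k<d$ and vanishes for $k=d$. Minimizing over $k$ proves the first claim.

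For the second claim, apply Part 1 of Proposition 2.1 to the target alone or to the source alone. The resulting risks are at most $Cd\sigma_T^2$ and $2U^2+Cds_1$. □

### A.4 Proof of Theorem 2.2

For $h>0$, the discrete Gaussian family on $h\mathbb Z$ is
$$P^h_\eta(y)\propto e^{-(y-\eta)^2/2},\qquad\Psi_h(\eta)=\log\sum_{y\in h\mathbb Z}e^{\eta y-y^2/2}.$$
Call a random natural parameter $H$ *sign-blind* for a family $P$ if the mixtures $\mathbb EP_H$ and $\mathbb EP_{-H}$ are equal.

**Lemma A.3.** *Let $a\in\mathbb R$ and $A\sim P^h_a$. Then $H=a-A$ is sign-blind for $P^h$, with $\mathbb EH=a-\Psi_h'(a)$ and $\operatorname{Var}H=\Psi_h''(a)$.*

*Proof.* Shifting $\eta$ by a lattice point shifts $P^h_\eta$ by that point. So $\mathbb EP^h_H$ is the law of $A'-A$, where $A'$ is an independent copy of $A$. Negating $\eta$ reflects $P^h_\eta$, so $\mathbb EP^h_{-H}$ is the law of $A-A'$. These two laws agree. The moment formulas hold in any exponential family. □

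**Lemma A.4.** *For $0<\varepsilon\le1$, some family in $\mathcal F(1+\varepsilon)$ has a sign-blind $H$ with $\operatorname{Var}H\le1$ and mean $\gamma\in(0,1]$, where $\gamma^2\ge c\,\varepsilon^2/\log(e/\varepsilon)$.*

*Proof.* Put $\omega=2\pi/h$ and $q=e^{-\omega^2/2}$. By Poisson summation, $\Psi_h(\eta)=\eta^2/2+\log\Theta(\eta)+\text{const}$, where
$$\Theta(\eta)=1+2\sum_{j\ge1}q^{j^2}\cos(j\omega\eta).$$
Hence, uniformly in $\eta$ as $\omega\to\infty$,
$$\eta-\Psi_h'(\eta)=2q\omega\,\big(\sin\omega\eta+O(q)\big),\qquad1-\Psi_h''(\eta)=2q\omega^2\big(\cos\omega\eta+O(q)\big).$$
Fix a universal $\omega_0\ge2$ beyond which both $O(q)$ terms are at most $1/2$ in absolute value. Let $c_0=\min\{1/9,\ \omega_0^2e^{-\omega_0^2/2}\}$, and choose $\omega\ge\omega_0$ with $q\omega^2=c_0\varepsilon$. Then $\omega^2\le C\log(e/\varepsilon)$ and $|\Psi_h''-1|\le\varepsilon/3$.

Lemma A.3 with $a=h/4$ gives a sign-blind $H$ with $c_0\varepsilon/\omega\le\mathbb EH\le1$. Finally, with $\ell=1-\varepsilon/3$, replace $\Psi_h(\eta)$ by $\Psi_h(\eta/\sqrt\ell)$ and $H$ by $\sqrt\ell\,H$. The new curvature lies in $[1,1+\varepsilon]$, and the new variance is at most $\ell(1+\varepsilon/3)\le1$. □

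We use the standard bound for two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). Let priors $\pi_\pm$ induce laws $M_\pm$ of the data, and let a real parameter $b$ satisfy $\pi_\pm(\pm b\ge\Delta)\ge1-\alpha$. Using the sign of an estimator $\widehat b$ as a test shows that, under the equal mixture of the two priors,
$$\mathbb E(\widehat b-b)^2\ge\tfrac12\Delta^2\big(1-\mathrm{TV}(M_+,M_-)-2\alpha\big). \tag{8}$$

*Step 1: reduction.* Take the family of Lemma A.4 with $\varepsilon=\min\{1,\kappa_S-1\}$. Measure $\beta$, $U$ and $\sqrt{s_i}$ in units of $\sigma_T/\sqrt{\kappa_T}$. The Kullback–Leibler divergence between parameters $\beta$ and $\beta'$ is then at most $\frac12\|\beta-\beta'\|^2$ in the target. In the source it is at most $\sum_i(\beta_i-\beta'_i)^2/s_i$. Define
$$G=\sum_i\min\{1,s_i\},\qquad N=\max_{1\le k\le d}\min\{k,\ \gamma^2ds_k\}.$$

Let $k_0=\#\{i:s_i\ge1\}$ and $k_1=\#\{i:\gamma^2ds_i\ge i\}$. Both index sets are initial segments, so $k_1\le N$ and $\gamma^2ds_{k_1+1}\le N$. For $k=\max\{k_0,k_1\}$ it follows that
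$$k+\sum_{i>k}s_i+\gamma^2ds_{k+1}\le G+2N .$$
Since $\gamma^2\ge c\,\delta(\kappa_S)$, we get
$$\kappa_T^{-1}\Phi(\delta(\kappa_S))\le C\big(\min\{d,U^2\}+G+N\big). \tag{9}$$

*Step 2: bounds valid for every design.* First take $\beta_S=\beta_T$ with independent coordinates $\pm\frac14\min\{1,s_i\}^{1/2}$. Changing one sign costs a divergence of at most $3/8$, and hence a total variation of at most $1/2$ by Pinsker's inequality. Applying (8) to each coordinate, conditionally on the others, gives $R\ge G/64$.

Next take $\beta_S=0$, and give $\beta_T$ independent coordinates $\pm\frac12\min\{1,U/\sqrt d\}$. The same argument gives $R\ge\min\{d,U^2\}/16$.

By (9), it remains to find a design with $R\ge cN$ when $N>1024\,G$.

*Step 3: the design.* Let $k$ attain the maximum that defines $N$. Put $\rho=N/k\le1$ and $J=\{j:k/2<j\le k\}$. For $j\in J$ we have $\min\{1,s_j\}\le G/j<\rho/512$, and so $s_j<\rho/512$. Set
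$$m_j=\Big\lfloor\frac{\rho}{8\gamma^2s_j}\Big\rfloor .$$
Using also $\gamma^2ds_j\ge N$, we find
$$\frac\rho{16}\le\gamma^2m_js_j\le\frac\rho8,\qquad\gamma^2m_j\ge32,\qquad m_j\le\frac d{8k}. \tag{10}$$
In particular, $k\le d/8$ and $\sum_{j\in J}m_j\le d/8$. We can therefore choose disjoint blocks $I_j$, for $j\in J$, where $I_j$ consists of $j$ and $m_j-1$ indices larger than $k$.

Let $\mathbf Z$ be an orthogonal $d\times d$ matrix that is block diagonal on the $I_j$, equals the identity elsewhere, and has $j$-th column $\mathbf 1_{I_j}/\sqrt{m_j}$ for each $j\in J$. Through (1), it defines a design with the prescribed Gram matrix.

Call $j\in J$ *good* if $\sum_{i\in I_j}s_i\le1/8$. All indices in the blocks have $s_i<1$, so these sums total at most $G<k/1024$. Since $|J|\ge k/2$, at least $k/4$ indices are good.

*Step 4: the prior.* Take $\beta_S=\beta_T=\beta$, and specify $\beta$ through $\eta$ in (1). Outside the blocks, $\eta_i=0$. For $i\in I_j$, let $\eta_i=\varsigma_jH_i$. Here the $\varsigma_j$ are uniform signs, the $H_i$ are copies of $H$, and all these variables are independent.

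Given $\varsigma_j$, the coordinate $\beta_j$ has mean $\varsigma_j\gamma\sqrt{m_js_j}$, and the other coordinates in $I_j$ have mean zero. Each $\beta_i$ has variance at most $s_i$. For good $j$, (10) therefore gives
$$\mathbb E\big[\|\beta_{I_j}\|^2\,\big|\,\varsigma_j\big]\le\gamma^2m_js_j+\sum_{i\in I_j}s_i\le\tfrac14 .$$

Fix a good $j$, and condition on the parameters outside $I_j$. Let $M_\pm$ be the law of all the data given $\varsigma_j=\pm1$. Let $M_\pm^0$ be the law obtained when the source data are unchanged but the target data are generated with $\beta_{I_j}$ replaced by zero.

Because $H$ is sign-blind and the $H_i$ are independent, $M_+^0=M_-^0$. By convexity of total variation and Pinsker's inequality,
$$\mathrm{TV}(M_\pm,M_\pm^0)\le\tfrac12\,\mathbb E\big[\|\beta_{I_j}\|\,\big|\,\varsigma_j=\pm1\big]\le\tfrac14 .$$
Thus $\mathrm{TV}(M_+,M_-)\le1/2$.

Put $\Delta=\frac12\gamma\sqrt{m_js_j}$. Chebyshev's inequality and (10) give
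$$\mathbb P(\varsigma_j\beta_j<\Delta\mid\varsigma_j)\le\frac4{\gamma^2m_j}\le\frac18 .$$
By (8), every estimator has $\mathbb E(\widehat\beta_j-\beta_j)^2\ge\Delta^2/8\ge\rho/512$. Summing over the good indices yields $R\ge N/2048$. □

### A.5 Proof of Remark 2.1

Divide a square design by $\sqrt p$ and repeat each row $p$ times. This preserves the Gram matrix and gives leverages $1/p$. The sum of each group of responses, divided by $\sqrt p$, is sufficient. Its log-partition function is $p\Psi(\eta/\sqrt p)$, which has the same curvature bounds as $\Psi$.

By Section A.4, it suffices to find an $H$ with positive mean and finite variance that is sign-blind for $p$ independent observations from $P^h$. Indeed, after rescaling we may replace $H$ by zero with a suitable probability, which ensures $\mathbb EH^2\le1$ and preserves sign-blindness.

We adapt Stieltjes' example for the lognormal moment problem. With $\omega$ and $\Theta$ as in Lemma A.4 and $t>0$, give $H$ a density proportional to
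$$\Theta(\eta)^p\,e^{-t\eta^2/2}\,\big\{1+\sin\big((p+t)\omega\eta/2\big)\big\}.$$
Consider a sample with sum $T\in h\mathbb Z$. Its probabilities under $H$ and $-H$ differ by a multiple of
$$\int e^{T\eta-(p+t)\eta^2/2}\sin\big((p+t)\omega\eta/2\big)\,d\eta .$$
This integral is proportional to $\sin(\omega T/2)=0$, so $H$ is sign-blind.

Write $\Theta^p=\sum_jc_je^{ij\omega\eta}$, where $c_j=c_{-j}>0$, and put $\nu_j=(p/2+t/2-j)\omega$. Termwise integration gives
$$\mathbb EH=\frac{\sum_jc_j(\nu_j/t)e^{-\nu_j^2/(2t)}}{\sum_jc_je^{-j^2\omega^2/(2t)}}\ \longrightarrow\ \frac{\omega\,c_{p/2}}{2c_0}>0\qquad(t\downarrow0).$$
Any sufficiently small $t$ completes the proof. □

### A.6 Proof of Corollary 2.1

Write $\delta=\delta(\kappa_S)\le1$. Since $s_{k+1}\le\sum_{i>k}s_i$, we have $\Phi(\delta)\le(1+\delta d)\Phi(0)$. Theorem 2.1 then gives $R\le C(1+\delta d)\Phi(0)$.

Conversely, take $\sigma_T=1$, $U=0$, $s_1=1/d$ and $s_2=\dots=s_d=d^{-2}$. Then $\Phi(0)\le2/d$ and $\Phi(\delta)\ge\min\{1,\ 1/d+\delta\}$. The design of Theorem 2.2 therefore has $R\ge c(1/d+\delta)$. Also, $\delta d=O(1)$ is equivalent to $\varepsilon=O(\sqrt{\log d/d})$. This proves the first part.

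For the second part, keep the same families and Gram matrices but take $\mathbf Z=I$. Applying Proposition 2.1 with $d=1$ to each source coordinate gives $R\le C\sum_is_i\le C/d$. □

### A.7 Proof of Theorem 3.1

Let $h\ge1$. For $0\le\eta\le h/2$,
$$P^h_\eta(jh)/P^h_\eta(0)=e^{-j^2h^2/2+jh\eta}\le e^{-|j|(|j|-1)h^2/2}.$$
It follows that $P^h_\eta(0)\ge c$ and
$$ch^2e^{-h^2/2}\le h^2P^h_\eta(0)P^h_\eta(h)\le\Psi_h''(\eta)\le Ch^2 .$$
The outer bounds hold for all $\eta$, because $\Psi_h''$ is even and $h$-periodic. So the curvature ratio is at most $C_1e^{h^2/2}$ for a universal $C_1$. Choose $h$ with $C_1e^{h^2/2}=\kappa_T$.

Take $\mathbf W=I_d$ and $v_i\sim P^h_{\theta_{T,i}}$. After rescaling the responses, this is a target model in $\mathcal F(\kappa_T)$, and $\sigma_T^2=1/\inf\Psi_h''$ does not depend on $d$. Take a Gaussian source with $s_1=d^2$ in the direction $\mathbf 1/\sqrt d$ and $s_i=1/d$ on its orthogonal complement.

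Apply Lemma A.3 with $a=1/h$. We have
$$\mathbb EA^2\le\sum_jj^2h^2e^{-j^2h^2/2+j}\le\nu:=Ch^2e^{-h^2/2}.$$
Thus $\operatorname{Var}H\le\nu$. For large $h$, the mean $\gamma=\mathbb EH$ satisfies $\gamma\ge1/(2h)\ge2\sqrt{2\nu}$. Set $U^2=2d\nu$. The choice $k=1$ in the definition of $\Phi$ gives, for all large $d$,
$$\Phi(1)\le U^2+\sigma_T^2+2\le3d\nu .$$

Consider the two priors
$$\theta_S=\pm\gamma\mathbf 1,\qquad\theta_T=\pm(H_1,\dots,H_d),$$
where the $H_i$ are independent copies of $H$. The target data have the same law under both priors. The source data are independent of the target data, and their two laws are at divergence $2\gamma^2/d$.

By the law of large numbers, $\|\theta_S-\theta_T\|\le U$ with probability tending to one as $d\to\infty$. After conditioning both priors on this event, the total variation between the data laws still tends to zero. Under the conditioned priors, $b=\langle\theta_T,\mathbf 1\rangle/\sqrt d$ satisfies
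$$\pm b\ge\gamma\sqrt d-U\ge\gamma\sqrt d/2 .$$
For large $d$, (8) gives $R\ge cd/h^2$. Therefore
$$\frac R{\Phi(1)}\ge\frac c{h^2\nu}\ge\frac{c\,e^{h^2/2}}{h^4}\ge\frac{c\,\kappa_T}{\log^2\kappa_T}.\qquad\square$$
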